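# ASYMPTOTICALLY OPTIMUM NONADAPTIVE GROUP TESTS FOR STRATIFIED OBJECTS WITH JOINTLY RANDOM NUMBERS OF POSITIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum, over all nonadaptive group testing designs, of the expected number of unresolved negative objects. The objects form a fixed number of parts, and the prior is symmetric within each part. The numbers of positives in the parts may be random and dependent, but they are of a common, large order $k$. We prove that every design obeys a product lower bound resembling the Harris inequality. The bound holds simultaneously for all numbers of positives of this order, with no restriction on the number of tests. When the tests greatly outnumber the positives, random designs with prescribed weights in boundedly many classes of tests attain its exponent. Suppose further that the parts have sizes polynomial in the number $n$ of objects, that $k\to\infty$ with $k=n^{o(1)}$, and that the numbers of positives satisfy a large-deviation hypothesis. Then the optimum number of tests is $(V+o(1))k\log n$, where $V$ is the value of an explicit linear program.

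**Key words.** experimental design, group testing, correlation inequality, stochastic localization, linear programming, clone library screening

**AMS subject classifications.** 05D40, 60C05, 62K05, 94A17

**1. Introduction.** A group test reports whether a chosen group of objects contains a *positive*. In a nonadaptive design all groups are chosen before any result is known. A negative result clears every member of its group, and the objects never cleared are the *candidates*. These are the positives together with the *unresolved negatives*. When candidates must be confirmed one at a time, as in clone library screening, the expected number $\mathbb E(\tilde N)$ of unresolved negatives measures the wasted work.

Bruno, Sun, and Torney [4] minimized this quantity for objects divided into parts, with $j_l$ positives among the $n_l$ objects of part $l$. They optimized over random incidence designs, for which about $e\sum_l j_l\log n_l$ tests bring $\mathbb E(\tilde N)$ down to unity. They observed that random numbers of positives call for a different limiting procedure, because rare large values dominate the expectation. They closed by asking which designs are optimum for an arbitrary joint distribution of the positives. Knill [12, Problem 6.3] asked a related question for symmetric distributions.

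The difficulty is to bound the performance of *every* design. Counting the possible outcomes gives the constant $1/\log2$ [12], whereas random constant-weight designs [3] need $1/(\log2)^2$ when the number of positives is large [7]. Mézard and Toninelli [13] obtained the latter constant as a lower bound for independent positives, using the Harris inequality [9]. Passing from independent positives to exactly $j$ positives introduces an additive error exponentially small in $j$. With $v$ tests the probability to be bounded is exponentially small in $v/j$, so this argument is lost once $v$ is much larger than $j^2$.

That range includes the limit considered in [4]. It also governs independent positives with a bounded mean, where rare events raise the number of tests to order $\log^2n/\log\log n$ [2, 12]. The sharp threshold of [6] concerns a different criterion, exact recovery, and polynomially many positives.

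We treat priors that are symmetric within a fixed number of parts, with numbers of positives of a common, large order $k$. Theorem 1 replaces the Harris inequality in this setting, for all $v$. It assigns to any design one array of effective incidence probabilities, which bounds its performance for all such numbers of positives at once. This simultaneity is essential: an example in section 5 has an optimum that no single number of positives determines.

Theorem 2 deduces that, when $v/k$ is large, any design can be matched by a simple random design with $(1+\epsilon)v$ tests. The match holds for every joint distribution of the numbers of positives in this range, up to an additive term equal to their expected total. Theorem 3 gives the optimum number of tests under a large-deviation hypothesis, with $k=n^{o(1)}$ tending to infinity arbitrarily slowly. Thus we answer the question of [4], to leading order, for this class of priors.

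The main step, in section 3, couples two arbitrary "diffuse" random sets so that they overlap as readily as sets with independent elements. Several of its tools are borrowed. Revealing a random set gradually is a form of stochastic localization [5], and driving two localizations by common noise resembles the parallel coupling of [11]. Removing correlations by revealing a small sample is the pinning method [14]. Lemma 6 resembles the extraction of a spread family [1], and Lemma 7 is an entropy version of the own-subset argument [8].

**2. The model, the designs, and the criterion.** There are $L$ parts, and part $l$ has $n_l$ objects, of which $J_l$ are positive. We call $\mathbf J=(J_1,\dots,J_L)$ the *counts*. A prior is *stratified* if it is invariant under permutations within the parts. Given the counts, the positives then form independent, uniform subsets of the parts. Logarithms are natural, and inequalities between vectors are componentwise.

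A design gives each object a *signature*, the subset of $\{1,\dots,v\}$ listing its tests. An object is a candidate when its signature lies in the union of the signatures of the positives. Let $\pi_l(\mathbf j)$ be the expected fraction of part $l$ that are candidates, given $\mathbf J=\mathbf j$. It is nondecreasing in $\mathbf j$, and

$$\mathbb E(\tilde N)=\sum_l\mathbb E\big(n_l\pi_l(\mathbf J)-J_l\big).$$

Lower bounds on $\mathbb E(\tilde N)$ for deterministic designs extend to random designs by averaging.

A *profile* $M$ places nonnegative masses $M_z$ on finitely many points $z\in[0,\infty)^L$. Its total mass is $|M|$. Given scales $k$ and $H$, the corresponding *stratified constant-weight design* has a class of $\lceil kHM_z\rceil$ tests for each $z$. Every object of part $l$ enters a uniformly chosen set of $\lfloor HM_zz_l\rfloor$ tests of that class, and all these choices are independent. Put

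$$\phi(u)=-\log(1-e^{-u}),\qquad F_l(M,x)=\sum_zM_z\,z_l\,\phi(x\cdot z),$$

where terms with $z_l=0$ vanish. The function $\phi$ is decreasing and convex. The function $u\phi(u)$ increases to its maximum $(\log2)^2$ at $u=\log2$ and then decreases.

LEMMA 1. *Fix a finite set containing the support of $M$, a bound on $|M|$, and a compact set of vectors $x\ge0$ with $x_l>0$. Let $k,H\to\infty$. If the counts are at most $kx$, a negative of part $l$ is unresolved with probability at most*

$$\exp\{-H(F_l(M,x)-o(1))\},$$

*uniformly in $M$ and $x$.*

*Proof.* The indicators of a uniform subset of given size are negatively associated. This property is preserved by joining independent families and by taking increasing functions of disjoint groups of variables [10]. The probability that specified tests are all positive is therefore at most the product of their individual probabilities. A test of class $z$ is positive with probability at most $1-\prod_m(1-z_m/k)^{kx_m}$, which tends to $1-e^{-x\cdot z}$. The negative belongs to $\lfloor HM_zz_l\rfloor$ such tests, chosen independently of the positives' signatures. $\square$

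**3. Coupling two diffuse random sets.** All random sets are subsets of $\{1,\dots,v\}$. We write $I$ for mutual information, $\mathsf H$ for entropy, and

$$\beta=v/k^2.$$

DEFINITION. *A random set $X$ is $c$-diffuse if every coupling of two copies $X,X'$ satisfies*

$$2c\,\mathbb E|X\cap X'|\le I(X;X')+\beta.$$

Any random subset of a $c$-diffuse set is $c$-diffuse. Indeed, a coupling of two copies of the subset extends, by independent conditional sampling, to two copies of the whole set. This does not increase the information or decrease the intersection.

A *scan* of $X$ runs during $0\le t\le1$ and reports each element $b\in X$ at rate $r_b(t)$. The rates are bounded functions of the preceding record, and $r_b$ vanishes after $b$ is reported. Given $X=x$, with indicators $x_b$, the record $\omega$ has density

$$\ell(\omega\mid x)=\prod_{(b,t)\in\omega}r_b(t)x_b\cdot\exp\Big(-\int_0^1\sum_br_b(t)x_b\,dt\Big).$$

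Let $p_b(t)$ be the posterior probability that $b\in X$, given the record so far. The unconditional likelihood is multiplied by $r_bp_b$ at a report of $b$, and between reports it has logarithmic derivative $-\sum_br_bp_b$. Thus the unconditional density $\ell(\omega)$ is determined by the *intensities* $\lambda_b=r_bp_b$.

LEMMA 2. *Suppose that scans of $X$ and $Y$, with rates $r_b$ and $r'_b$, have the same intensities after every record. Couple $X$ and $Y$ to be conditionally independent given a common record. Then, for any constants $\alpha_b>0$,*

$$I(X;Y)\le\mathbb E\sum_{b\in X\cap Y}\log(1+\alpha_b)+\mathbb E\int_0^1\sum_b\lambda_b\Big(\log\frac{r_br'_b}{\alpha_b\lambda_b}-1\Big)dt.\tag{1}$$

*Proof.* On records using only elements of $x\cap y$, the expression

$$g(\omega\mid x,y)=\prod_{(b,t)\in\omega}\alpha_b\Big/\prod_{b\in x\cap y}(1+\alpha_b)$$

is a probability density. Forgetting $\omega$ cannot increase relative entropy, so

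$$I(X;Y)\le\mathbb E\log\frac{\ell(\omega\mid X)\,\ell'(\omega\mid Y)}{\ell(\omega)\,g(\omega\mid X,Y)}.$$

The integrals in the three exponential factors all have expectation $\mathbb E\int\sum_b\lambda_b\,dt$. The sum over reports of $\log(r_br'_b/\alpha_b\lambda_b)$ has the same expectation as its integral against the intensities. This gives (1). $\square$

LEMMA 3. *Every scan of a $c$-diffuse set satisfies*

$$\mathbb E\sum_ap_a(1)^2\le\frac\beta c+\frac1{c^2}\,\mathbb E\int_0^1\sum_br_b^2\,dt.$$

*Proof.* Apply Lemma 2 to two copies of the same scan, with $\alpha_b=c$. Since $\log y-1\le y$, we obtain

$$I(X;X')\le c\,\mathbb E|X\cap X'|+c^{-1}\,\mathbb E\int_0^1\sum_br_b^2\,dt.$$

Now use diffuseness and the identity $\mathbb E|X\cap X'|=\mathbb E\sum_ap_a(1)^2$. $\square$

We can now state the central estimate. Its two sets need not have the same law.

PROPOSITION 1. *Given $c,\epsilon\in(0,1)$ and $K\ge1$, the following holds for all sufficiently large $k$ and all $v$. Let $X$ and $Y$ be $c$-diffuse, with inclusion probabilities $P_a,Q_a\le K/k$, respectively, and let $0<\alpha_a\le K$. Then $X$ and $Y$ have a coupling with*

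$$I(X;Y)\le\mathbb E\sum_{a\in X\cap Y}\log(1+\alpha_a)-\sum_a\alpha_aP_aQ_a+\epsilon\beta.\tag{2}$$

*Proof.* We construct scans whose common intensity begins near $\alpha_aP_aQ_a$, and we show that its expected total hardly decreases. Set

$$\gamma=(\log k)^{-1/2},\qquad\sigma=1-\gamma.$$

Both $\gamma$ and $k^{-\gamma}$ tend to zero. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in $v$, $X$, $Y$, and $\alpha$.

Let $C\ge1$ be the constant in (5) below, which depends only on $c$ and $K$. Put $\Lambda_0=C/\epsilon$, and choose an integer $N\ge(66(1+2KC\Lambda_0)/\epsilon)^2$. Starting with $s_0=0$, define, for $0\le i<N$,

$$\Lambda_i=2^iC(1+s_i^2)/\epsilon,\qquad B_i=\Lambda_0\Lambda_i,\qquad s_{i+1}=(64K^2CN^2B_i)^2.$$

These constants do not depend on $k$, so we may assume that every $\Lambda_i^\gamma\le2$.

*The scans.* At each time the record determines posterior laws for $X$ and $Y$, with inclusion probabilities $p_a$ and $q_a$. Starting from these laws, imagine revealing each $b\in X$ at the constant rate $q_b$ for a further time $s$. Call the resulting posterior probabilities $p_a^s$. Define $q_a^s$ in the same way, revealing $Y$ at the rates $p_b$. With $\mathbb E'$ denoting the average over these imaginary experiments, put

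$$h_a^s=k^{-2}+\mathbb E'(p_a^s)^2+\mathbb E'(q_a^s)^2.$$

An element $a$ is *active* until it is reported or until

$$p_aq_a\le h_a^{s_i}/\Lambda_i\quad\text{for some }i<N.\tag{3}$$

It then retires permanently. Let

$$\lambda_a=\alpha_ak^{-2}(k^2p_aq_a)^\sigma$$

for active $a$, and let $\lambda_a=0$ otherwise. Scan the active elements of $X$ at rates $\lambda_a/p_a$ and those of $Y$ at rates $\lambda_a/q_a$. There are at most $v$ retirements, and between them the posteriors solve smooth differential equations. The scans are therefore well defined, and they have the same intensities.

An active element satisfies $k^{-2}+p_a^2+q_a^2<\Lambda_0p_aq_a$. Hence

$$\Lambda_0^{-1}<p_a/q_a<\Lambda_0,\qquad\lambda_a\le\Lambda_0^\gamma\alpha_ap_aq_a\le2Kp_aq_a.\tag{4}$$

*Second moments.* We claim that, for any stopping times $T_a\le1$ and any $s\ge0$,

$$\sum_a\mathbb E\,h_a^s(T_a)\le C(1+s^2)\beta.\tag{5}$$

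The two scans have rates at most $2Kq_b$ and $2Kp_b$. Apply Lemma 3 to both scans stopped at time $t$, add the results, and use Gronwall's inequality. This gives

$$\mathbb E\sum_a\big(p_a(t)^2+q_a(t)^2\big)\le(2/c)e^{4K^2/c^2}\beta.$$

By Doob's inequality, $q_b^*=\sup_tq_b(t)$ satisfies $\mathbb E\sum_b(q_b^*)^2\le(8/c)e^{4K^2/c^2}\beta$.

Follow the scan of $X$ by a second scan at rates $sq_b^*$. Compressing the two into unit time doubles the integral of the squared rates. Lemma 3 then bounds the expected sum of the squared final posteriors by $(1+s^2)\beta$ times a constant depending only on $c$ and $K$. The imaginary experiment at time $T_a$ uses smaller rates, so it can be simulated from the combined record and independent randomness. By Jensen's inequality, its posterior for $a$ has no larger second moment. Arguing likewise for $Y$ proves (5).

*Evolution of the intensities.* For active $a$ and $b$, including $a=b$, let

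$$U_{ab}=\frac{\Pr(a,b\in X\mid\text{record})}{p_ap_b}-1,$$

and define $U'_{ab}$ similarly from $Y$. A report of $b$ multiplies $p_a$ by $1+U_{ab}$. Between reports, $dp_a/dt=-p_a\sum_b\lambda_bU_{ab}$. For matrices determined by the record at time $t$, write

$$\langle A,A'\rangle=\beta^{-1}\,\mathbb E\sum_{a,b}\lambda_a\lambda_bA_{ab}A'_{ab},\qquad\|A\|^2=\langle A,A\rangle,$$

and let $D=D(t)=1+\|U\|^2+\|U'\|^2$.

The quadratic variation of the martingale $p_a$ grows at expected rate $p_a^2\sum_b\lambda_bU_{ab}^2$. By (4), $\lambda_a\le2K\Lambda_0p_a^2$, and the same statements hold for $q_a$. Consequently (5) gives

$$\int_0^1D(t)\,dt\le1+2KC\Lambda_0.\tag{6}$$

Put $\tau(y)=(1+y)^\sigma-1$ for $y\ge-1$, and apply $\tau$ to matrices entrywise. We have

$$|\tau(y)|\le|y|,\qquad\sigma y-\gamma y^2\le\tau(y)\le\sigma y.\tag{7}$$

The lower bound follows from $(1+y)^\gamma\le1+\gamma y$ and $(1+\gamma y)^{-1}\ge1-\gamma y$. Apart from losses through retirement, $\mathbb E\sum_a\lambda_a$ changes at the rate

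$$\mathbb E\sum_{a,b}\lambda_a\lambda_b\big[(1+U_{ab})^\sigma(1+U'_{ab})^\sigma-1-\sigma U_{ab}-\sigma U'_{ab}\big]\ge\beta\big(\langle\tau(U),\tau(U')\rangle-\gamma D\big).\tag{8}$$

The following lemma shows that this rate is nearly nonnegative.

LEMMA 4. *For large $k$, at every time, $\langle\tau(U),\tau(U')\rangle\ge-65D/\sqrt N$.*

*Proof.* We split $\tau(U)$ into a bounded positive semidefinite matrix, a matrix with nonnegative entries and small total, and a matrix of small norm. Let

$$W^s_{ab}=\frac{\mathbb E'(p_a^sp_b^s)}{p_ap_b}-1.$$

The vector $p^s$ is a martingale in $s$, and it is the conditional mean of the indicator vector of $X$. Thus $0\preceq W^s\preceq W^{s'}\preceq U$ in the positive semidefinite order when $s\le s'$. Our inner product is nonnegative on pairs of positive semidefinite matrices, so

$$\|W^{s'}-W^s\|^2\le\|W^{s'}\|^2-\|W^s\|^2,\qquad\|W^s\|\le\|U\|.$$

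By the pigeonhole principle there is an $i<N$ such that

$$\|W^s-W^{s_i}\|^2\le D/N\qquad(s_i\le s\le s_{i+1}),\tag{9}$$

and such that the same holds for $Y$. Write $W=W^{s_i}$ and $B=B_i$. Because (3) fails for active elements, (4) gives $W_{aa}\le B$. Hence every $|W_{ab}|\le B$.

Next, put $\zeta^s_{ab}=\sqrt{1+U_{ab}}-\sqrt{1+W^s_{ab}}$. Let $p^s_{ab}$ be the posterior probability of $a,b\in X$ in the imaginary experiment. An unrevealed $b$ is revealed at rate $q_bp_b^s$, and $p_a^s$ then becomes $p^s_{ab}/p^s_b$. Using $y\log(y/y')-y+y'\ge(\sqrt y-\sqrt{y'})^2$, and then the triangle inequality in $L^2$, we find, for active $a$,

$$\frac d{ds}\mathbb E'\Big(p_a^s\log\frac{p_a^s}{p_a}\Big)\ge\sum_bq_b\,\mathbb E'\Big(\sqrt{p^s_{ab}}-\sqrt{p_a^sp_b^s}\Big)^2\ge p_a\sum_{b\text{ active}}p_bq_b(\zeta^s_{ab})^2.$$

On the other hand, Jensen's inequality and $\log y\le4y^{1/4}$ give

$$q_a\,\mathbb E'\Big(p_a^s\log\frac{p_a^s}{p_a}\Big)\le p_aq_a\log\frac{h_a^s}{p_a^2}\le4(h_a^0)^{3/4}(h_a^s)^{1/4}.$$

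Sum over $a$ and use (4), (5), and Hölder's inequality. The result is

$$\int_0^{s_{i+1}}\|\zeta^s\|^2\,ds\le32K^2C\sqrt{s_{i+1}}.$$

Since $s_{i+1}\ge2s_i$, some $s\in[s_i,s_{i+1}]$ satisfies

$$\|\zeta^s\|^2\le1/(N^2B).\tag{10}$$

Fix this $s$, and put $\Delta=W^s-W$. Call an entry *large* if $U_{ab}>NB$. Every other entry satisfies

$$|U_{ab}-W_{ab}|\le2|\Delta_{ab}|+4\sqrt{NB}\,|\zeta^s_{ab}|.$$

If $|\Delta_{ab}|>NB$, this follows from $|U_{ab}-W_{ab}|\le2NB$. Otherwise it follows by factoring $U_{ab}-W^s_{ab}$ as a difference of squares.

Write $\tau(U)=W+G+Z$, where $G$ is supported on the large entries and $Z$ on the others. By (7), (9), and (10),

$$\|Z\|\le6\sqrt{D/N}+\gamma(1+NB)\sqrt D\le7\sqrt{D/N}$$

for large $k$. Also, for large $k$, we have $0\le G_{ab}\le2U_{ab}^2/(NB)$.

Decompose $\tau(U')=W'+G'+Z'$ in the same way. Then $\langle W,W'\rangle\ge0$ by semidefiniteness, and $\langle G,G'\rangle\ge0$ entrywise. The bounds on the entries give $\langle W,G'\rangle+\langle G,W'\rangle\ge-2D/N$. The remaining terms are

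$$\langle Z,\tau(U')\rangle+\langle\tau(U),Z'\rangle-\langle Z,Z'\rangle\ge-14D/\sqrt N-49D/N.$$

Adding these bounds proves Lemma 4. $\square$

By (6), (8), and the choice of $N$, the evolution before retirement lowers $\mathbb E\sum_a\lambda_a$ by at most $\epsilon\beta$.

At a retirement we lose the current value of $\alpha_ak^{-2}(k^2p_aq_a)^\sigma$. For a reported element this is at most $Kk^{-2\gamma}$. The expected number of reports is at most $KC\beta$, by (4) and (5), so these losses total $o(\beta)$. Under (3) the value lost is at most $2Kh_a^{s_i}/\Lambda_i$, because $k^2h_a^{s_i}\ge1$. By (5), these losses total at most $4K\epsilon\beta$, including those at time zero.

Finally, $k^{-2}(k^2P_aQ_a)^\sigma\ge K^{-2\gamma}P_aQ_a$. Therefore, at every time,

$$\mathbb E\sum_a\lambda_a\ge\sum_a\alpha_aP_aQ_a-(4K+1)\epsilon\beta-o(\beta).$$

By (4), the logarithm inside the integral in (1) is at most $\gamma\log\Lambda_0=o(1)$. Lemma 2 now yields (2) with $(4K+2)\epsilon$ in place of $\epsilon$. As $\epsilon$ is arbitrary, Proposition 1 follows. $\square$

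**4. The lower bound for an arbitrary design.** Let $\mathcal G$ be a list of laws, and let $Y_1,Y_2,\dots$ have these laws, independently of one another and of $X$. We call these sets *helpers*, and we define

$$\kappa(X;\mathcal G)=-\mathbb E\log\Pr\Big(X\subseteq\bigcup_iY_i\,\Big|\,X\Big).$$

Deleting or shrinking a helper cannot decrease $\kappa$. A random set is *inside* a law $G$ if it can be coupled as a subset of a set with law $G$. We write $G^d$ for $d$ repetitions of $G$.

Three short lemmas prepare the theorem. The first spends one helper, the second leaves a diffuse set, and the third covers a small remainder.

LEMMA 5. *If $Y$ is inside $G$, then every coupling of $X$ and $Y$ satisfies*

$$\kappa(X;G,\mathcal G)\le I(X;Y)+\kappa(X\setminus Y;\mathcal G).$$

*Proof.* We may replace $G$ by the law of $Y$. Let $f(x)$ be the probability that the helpers in $\mathcal G$ cover $x$. By Jensen's inequality,

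$$\log\sum_yG(y)f(x\setminus y)\ge\sum_y\Pr(y\mid x)\log\frac{G(y)f(x\setminus y)}{\Pr(y\mid x)}.$$

Average over $x$. $\square$

In the next two lemmas, $0<\delta<1/2$, $k\ge1/\delta$, and $d=\lceil\delta k\rceil$.

LEMMA 6. *If $X$ has law $G$, there is a $(\delta^2/2)$-diffuse set $X^\circ$ inside $G$, with inclusion probabilities at most $1/(\delta k)$, such that every list $\mathcal G$ satisfies*

$$\kappa(X;G^{2d},\mathcal G)\le\delta v/k+\kappa(X^\circ;\mathcal G).$$

*Proof.* First remove $d$ independent helpers from $X$, at no cost in Lemma 5. An inclusion probability $P$ becomes $P(1-P)^d\le1/d$. The remainder $R$ thus has $\mathbb E|R|\le v/(\delta k)$.

If $R$ is not $(\delta^2/2)$-diffuse, choose a coupling of two copies with

$$I(R;R')+\beta<\delta^2\,\mathbb E|R\cap R'|.$$

The copy $R'$ is inside $G$, so Lemma 5 lets us replace $R$ by $R\setminus R'$. Repeat while possible. Each repetition lowers $\mathbb E|R|$ by more than $\beta/\delta^2$, so there are at most $\delta k$ repetitions. Their total cost is at most $\delta^2\cdot v/(\delta k)$. The final remainder is $X^\circ$. $\square$

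LEMMA 7. *If $X$ is inside $G$, then*

$$\kappa(X;G^d)\le2\delta v/k+T\,\mathbb E|X|,\qquad T=2\log(e/\delta)+\log2.$$

*Proof.* Let $R$ be the remainder when $i$ helpers are left. Form $S$ by retaining each element of $R$ independently with probability $1/i$. Let $R'$ be a conditionally independent copy of $R$, given $S$. Then $S\subseteq R\cap R'$, and

$$I(R;R')=\mathsf H(S)-2\mathsf H(S\mid R)+\mathsf H(S\mid R,R').$$

Comparison with independent inclusions at odds $k^{-2}$ gives $\mathsf H(S)\le\beta+2\,\mathbb E|S|\log k$. Also $\mathsf H(S\mid R)\ge\mathbb E|S|\log i$. Hence

$$I(R;R')\le\beta+2\,\mathbb E|S|\log(k/i)+\mathbb E|R\cap R'|\log2.$$

Replace $R$ by $R\setminus R'$, for $i=d,d-1,\dots,1$. Inductively $\mathbb E|R|\le(i/d)\mathbb E|X|$, so $\mathbb E|S|\le\mathbb E|X|/d$, and nothing remains at the end. The intersections have total expected size $\mathbb E|X|$. Sum the costs in Lemma 5 and use $d!\ge(d/e)^d$. $\square$

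THEOREM 1. *Given $L$ and $\epsilon\in(0,1)$, there are $K$ and $k_0$ with the following property. For every $k\ge k_0$ and every design, with any number $v$ of tests, there are numbers $Q_{al}\in[0,K/k]$ such that*

$$\pi_l(\mathbf j)\ge e^{-\epsilon v/k}\prod_{a=1}^v\Big(1-\exp\Big(-\sum_mj_mQ_{am}\Big)\Big)^{Q_{al}}\tag{11}$$

*simultaneously for all $l$ and all possible counts with $\max_mj_m\le k$ and $j_l\ge\epsilon k$.*

*Proof.* Let $G_l$ be the law of the signature $X_l$ of a uniform object of part $l$. Put $\delta=\epsilon^3/52$, apply Lemma 6 to each $X_l$, and define

$$Q_{al}=\Pr(a\in X_l^\circ).$$

These numbers do not depend on $\mathbf j$. With $T$ as in Lemma 7, choose $\eta>0$ so that $\phi(\eta)=T$, and let $K=\max(1/\delta,1/\eta)$.

A sample without replacement can be coupled to contain a sample of the same size drawn with replacement. With Jensen's inequality, this gives

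$$-\log\pi_l(\mathbf j)\le\kappa(X_l;G_1^{j_1},\dots,G_L^{j_L}).$$

Spend $2d$ helpers of part $l$ in Lemma 6, and reserve $d$ more for Lemma 7. Replace each other helper of part $m$ by a copy of $X_m^\circ$. List these helpers as $Y_1,\dots,Y_t$, where $t\le Lk$, and put

$$u_a^i=\eta+\sum_{i'>i}\Pr(a\in Y_{i'}).$$

Start with $R_0=X_l^\circ$. At step $i$, both $R_{i-1}$ and $Y_i$ are $(\delta^2/2)$-diffuse and have inclusion probabilities at most $K/k$. Couple them by Proposition 1, with tolerance $\delta/L$ and

$$\alpha_a=\frac1{e^{u_a^i}-1}=-\phi'(u_a^i).$$

Then $\alpha_a\le K$ and $\log(1+\alpha_a)=\phi(u_a^i)$. For $R_i=R_{i-1}\setminus Y_i$, inequality (2) gives

$$
\begin{aligned}
I(R_{i-1};Y_i)+\mathbb E\sum_{a\in R_i}\phi(u_a^i)
&\le\mathbb E\sum_{a\in R_{i-1}}\big[\phi(u_a^i)+\phi'(u_a^i)\Pr(a\in Y_i)\big]+\frac{\delta\beta}L\\
&\le\mathbb E\sum_{a\in R_{i-1}}\phi(u_a^{i-1})+\frac{\delta\beta}L,
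\end{aligned}
$$

where the last step uses convexity. These inequalities telescope. Their terminal term is $T\,\mathbb E|R_t|$, which pays for Lemma 7. Lemmas 5, 6, and 7 therefore give

$$-\log\pi_l(\mathbf j)\le\sum_aQ_{al}\,\phi(u_a^0)+4\delta v/k.$$

It remains to restore the $3d$ helpers set aside. Write $u_a=\sum_mj_mQ_{am}$ and $\xi=6\delta/\epsilon\le1/2$. Then $u_a^0\ge(1-\xi)u_a$ and $Q_{al}\le u_a/j_l$. Whenever $Q_{al}>0$, it follows that

$$Q_{al}\big(\phi(u_a^0)-\phi(u_a)\big)\le\frac\xi{j_l}\cdot\frac{u_a^2}{e^{u_a/2}-1}\le\frac{8\xi}{j_l}\le\frac{48\delta}{\epsilon^2k}.$$

The total error is at most $52\delta v/(\epsilon^2k)=\epsilon v/k$, proving (11). $\square$

COROLLARY 1. *In Theorem 1, suppose that the counts are fixed and all lie in $[\epsilon k,k]$, and let $j_T$ be their sum. Every design satisfies*

$$\mathbb E(\tilde N)+j_T\ge j_T\prod_l\Big(\frac{n_l}{j_l}\Big)^{j_l/j_T}\exp\Big(-\big((\log2)^2+L\epsilon\big)\frac v{j_T}\Big).$$

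*Proof.* By (11), $-\sum_lj_l\log\pi_l\le\sum_au_a\phi(u_a)+L\epsilon v$. Bound each $u_a\phi(u_a)$ by $(\log2)^2$, and apply the weighted arithmetic–geometric mean inequality to $\sum_ln_l\pi_l$. $\square$

**5. Optimum designs and the asymptotic number of tests.** The product in (11) has the same form as the bound in Lemma 1. Our first consequence requires no limiting assumption on the prior.

THEOREM 2. *Given $L$ and $\epsilon\in(0,1)$, there is $k_1$ with the following property. Let $k\ge k_1$, and take any design with $v\ge k_1k$ tests. There is a stratified constant-weight design with at most $(1+\epsilon)v$ tests, and a number of classes bounded in terms of $L$ and $\epsilon$, such that*

$$\mathbb E(\tilde N_{\rm new})\le\mathbb E\Big(\tilde N_{\rm given}+\sum_lJ_l\Big)$$

*simultaneously for every stratified prior whose counts all lie in $[\epsilon k,k]$.*

*Proof.* Apply Theorem 1 with tolerance $\xi=\epsilon(\log2)^2/(6L)$. Let $M$ place mass $1/v$ at $(kQ_{a1},\dots,kQ_{aL})$ for each $a$, and put $H=v/k$. Then (11) reads

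$$\pi_l(\mathbf j)\ge\exp\{-H(F_l(M,\mathbf j/k)+\xi)\}.$$

The function $z_l\phi(x\cdot z)$ is uniformly continuous for $x\in[\epsilon,1]^L$ and $z\in[0,K]^L$. We may thus move the masses to a fixed finite grid while changing each $F_l$ by at most $\xi$. Add mass $\epsilon/2$ at the point with all coordinates $(\log2)/L$. This increases each $F_l$ by at least $3\xi$.

For large $k_1$, the error in Lemma 1 is at most $\xi$. A negative of part $l$ in the new design is then unresolved with probability at most $\pi_l(\mathbf j)$. Sum over the objects and average over the counts. Rounding the class sizes adds only boundedly many tests. $\square$

To determine the number of tests, let the total number $n$ of objects tend to infinity, with $L$ fixed. We consider stratified priors under the following hypotheses.

(A) We have $n_l=n^{\theta_l+o(1)}$ with $0<\theta_l\le1$. Also $k\to\infty$ and $k=n^{o(1)}$.

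(B) For every $x\in[0,\infty)^L$, the limit

$$\Gamma(x)=\lim_{n\to\infty}\frac{-\log\Pr(\mathbf J\ge kx)}{\log n}$$

exists in $[0,\infty]$. For some $R$, we have $\Gamma(x)>1$ whenever $\max_lx_l\ge R$.

(C) For every $x$, we have $\Gamma(x\vee\delta)\to\Gamma(x)$ as $\delta\downarrow0$. Here $x\vee\delta$ has coordinates $\max(x_l,\delta)$.

Hypothesis (C) concerns only vectors with a zero coordinate. It says that requiring a small multiple of $k$ positives in the corresponding parts costs little. The function $\Gamma$ need not be continuous or convex. Define

$$V=\inf\big\{|M|:\ F_l(M,x)\ge\theta_l-\Gamma(x)\ \text{ for all }l\text{ and all }x\in(0,\infty)^L\big\}.\tag{12}$$

The objective and the constraints are linear in $M$. Constraints outside $(0,R]^L$ are vacuous, so $V$ is finite.

THEOREM 3. *Assume* (A), (B), *and* (C). *For every $\epsilon>0$ there is $c>0$ such that, for large $n$:*

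(i) *some stratified constant-weight design with at most $(V+\epsilon)k\log n$ tests has $\mathbb E(\tilde N)\le n^{-c}$;*

(ii) *every design with at most $(V-\epsilon)k\log n$ tests has $\mathbb E(\tilde N)\ge n^c$.*

*Proof.* We first reduce to finitely many constraints. Fix $\rho\in(1/2,1)$ close to unity and $\eta>0$ small, in terms of $\epsilon$ and $V$. Put $\xi=\eta(\log2)^2/(8LR)$.

Given $M$, move each mass from $z$ to $\rho^2z$ and divide it by $\rho^2$. Then add mass $\eta$ at the point with all coordinates $(\log2)/(2LR)$. The resulting profile $M^+$ has $|M^+|=|M|/\rho^2+\eta$, and

$$F_l(M^+,x/\rho^2)\ge F_l(M,x)+4\xi\qquad\text{if }x/\rho^2\in(0,2R]^L.$$

For each $y\in[0,R]^L$, use (C) to choose $0<\delta\le\rho^2R$ such that $x(y)=(\rho y)\vee\delta$ satisfies $\Gamma(x(y))\le\Gamma(\rho y)+\xi$. The box

$$\mathcal B_y=\{y':\rho y\le y'\le x(y)/\rho^2\}$$

is a neighborhood of $y$ in $[0,\infty)^L$. Select finitely many such boxes covering $[0,R]^L$.

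Call $M$ *adequate* if $F_l(M,x(y))\ge\theta_l-\Gamma(x(y))-2\xi$ for all $l$ and all selected $y$. An adequate profile satisfies

$$F_l(M^+,x(y)/\rho^2)\ge\theta_l-\Gamma(\rho y)+\xi.\tag{13}$$

For (i), take $M$ feasible in (12), with $|M|\le V+\eta$. Use the design of $M^+$ with $H=\log n$. The event $\mathbf J/k\in\mathcal B_y$ implies $\mathbf J\ge k\rho y$. By (B), Lemma 1, and (13), it contributes at most $n^{-\xi+o(1)}$ to $\mathbb E(\tilde N)$. By (B), the event that some count exceeds $Rk$ also contributes at most a negative power of $n$. This proves (i).

For (ii), suppose that a design with $v\le Vk\log n$ tests has $\mathbb E(\tilde N)\le n^\xi$. Apply Theorem 1 at scale $2Rk$. Choose its tolerance small enough that every count vector $\lceil kx(y)\rceil$ is covered and that the first factor in (11) is at least $n^{-\xi/2}$. Let $M$ place mass $1/(k\log n)$ at $(kQ_{a1},\dots,kQ_{aL})$ for each $a$.

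We claim that $M$ is adequate. Only pairs $l$ and $x=x(y)$ with $\Gamma(x)<\theta_l$ need attention. For these, (B) shows that the event

$$\mathbf J\ge kx,\qquad\max_mJ_m\le Rk$$

has probability $n^{-\Gamma(x)+o(1)}$. Counting the candidates on this event gives

$$n^\xi+LRk\ge n^{-\Gamma(x)+o(1)}\,n_l\,\pi_l(\lceil kx\rceil)\ge n^{\theta_l-\Gamma(x)-F_l(M,x)-\xi/2+o(1)}.$$

Since $k=n^{o(1)}$, the claim follows for large $n$.

Now $F_l$ is nonincreasing in $x$, and $\Gamma$ is nondecreasing. Hence (13) shows that $M^+$ satisfies the constraints of (12) throughout each selected box, so it is feasible. Therefore

$$\frac v{k\log n}=|M|\ge\rho^2(V-\eta)>V-\epsilon,$$

which proves (ii). $\square$

We give three applications, each under hypothesis (A).

*Fixed counts.* Let $J_l=\lceil ky_l\rceil$ with $y_l>0$, as in the model of [4]. Then $\Gamma$ is zero for $x\le y$ and infinite otherwise. Since $\sum_ly_lF_l(M,y)\le(\log2)^2|M|$, we have $V\ge(y\cdot\theta)/(\log2)^2$. A single class with $z_l=\theta_l\log2/(y\cdot\theta)$ attains equality. Thus the optimum number of tests, over all designs, is

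$$(1+o(1))\,\frac{\sum_lJ_l\log n_l}{(\log2)^2}.$$

*An occasional doubling.* Take $L=1$ and $k$ an integer. Let there be $2k$ positives with probability $n^{-1/2}$, and $k$ otherwise. With $f(z)=z\phi(z)$, the constraints become

$$\sum_zM_zf(z)\ge1,\qquad\sum_zM_zf(2z)\ge1.$$

Either one alone requires mass $1/(\log2)^2\approx2.081$. At $z_*=\log((1+\sqrt5)/2)$ we have $f(z_*)=f(2z_*)=2z_*^2$ and $f'(z_*)>0>f'(2z_*)$. Some convex combination of $f(z)$ and $f(2z)$ is therefore stationary at $z_*$. Because $f''<0$ on $(0,2\log2]$, this combination is concave up to $\log2$, and it decreases afterward. Its maximum is thus $2z_*^2$, and

$$V=1/(2z_*^2)\approx2.159.$$

A sharp lower bound for each count separately would miss this value.

*Independent, heterogeneous priors.* Let each object of part $l$ be positive independently with probability $c_l/n_l$. If $c_l=(\log n)^{1-b_l+o(1)}$ with $b_l>0$, take $k=\log n/\log\log n$. Binomial tail estimates give $\Gamma(x)=\sum_lb_lx_l$. This includes the constant coverages of clone libraries, for which every $b_l=1$. If instead $c_l\sim\mu_l\log n$ with $\mu_l>0$, take $k=\log n$ and

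$$\Gamma(x)=\sum_{l:\,x_l>\mu_l}\big(x_l\log(x_l/\mu_l)-x_l+\mu_l\big).$$

In both cases (B) and (C) hold, and (12) gives the optimum.

**6. Discussion.** For the priors of Theorem 3, no combinatorial or algebraic construction improves the leading term achieved by random designs with suitable weights. The joint distribution enters only through $\Gamma$. Expectations and covariances are not enough to determine it: in the doubling example they differ by $o(1)$ from those of a fixed count, yet the optimum constant changes.

For fixed counts, Corollary 1 has essentially the geometric-mean prefactor found in [4]. The exponent for random incidence contains $1/e$ where ours contains $(\log2)^2$. In the limit of section 5, random incidence therefore uses $e(\log2)^2\approx1.306$ times the optimum number of tests. The optimum is additive over the parts, so testing them in separate batches loses nothing to leading order. When the counts are random, program (12) decides which parts should share tests.

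Several restrictions remain. The proof gives no useful numerical value of $k_0$. Some lower bound on the counts is necessary: with one positive per part, separate antichains of signatures resolve every negative using about $\sum_l\log_2n_l$ tests. We have bounded an expectation, and we do not settle the capacity question of [7], which permits failure on a vanishing proportion of the sets of positives. Finally, correlations caused by overlaps between particular clones are not symmetric within boundedly many parts. For such priors, our results leave the question of [4] open.
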